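# Competing with the Best Label Tree in Classifier Calls for Sparse Multi-Label Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A label tree speeds up binary relevance, which trains one classifier per label, by adding classifiers that rule out whole groups of labels. Finding the tree with the fewest classifier calls is NP-hard, and known algorithms guarantee a ratio of $O(\log m)$ for $m$ labels. We avoid this loss by not building a tree. We fix a data-independent family of at most $6m/\log m$ groups and learn only the order in which to call their classifiers.

Assume that group classifiers make no errors, both in our family and in the trees, and that no example has more than $m/\log^4 m$ predicted labels. Take any fixed sequence of $n\ge m^2\log m$ examples, with $s$ predicted labels on average, on which the best tree makes $c$ calls on average. Our randomized procedure makes at most

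$$\frac{\log_2 3}{3}\,c+s\log_2\frac cs+O\Big(1+s\log\log\frac{4c}{s}\Big)$$

expected calls per example. No exact method based on binary answers can lower either of the two leading coefficients. A variant makes $O(c/\varepsilon)$ calls already for $n\ge m^{1+\varepsilon}\log m$, and on some distributions every tree is worse by a factor $\Omega(\log m)$. For imperfect classifiers we bound the additional calls and the Hamming regret.

## 1. Introduction

Tagging, advertising and recommendation lead to multi-label problems in which the number of labels $m$ is very large, while each example has only a few of them. Binary relevance (BR) solves such problems with one binary classifier per label. It is consistent for Hamming loss, but it makes $m$ classifier calls per prediction.

Jasinska & Dembczyński (2015) proposed to index a trained BR model as one would index a database. In their *BR-trees*, each internal node predicts whether BR would return some label below it, and subtrees with a negative answer are skipped. They measured test time by the number of calls. They found that a random tree and a tree obtained by spectral clustering behaved almost identically, and they left the choice of the tree open. Busa-Fekete et al. (2019) later proved that minimizing the corresponding cost is NP-hard and gave an $O(\log m)$-approximation. We know of no better published ratio.

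In this paper we show that the cost of the best tree can be matched without finding that tree. We introduce the *BR-index*. It puts the labels in a random order, trains $O(m/\log m)$ group classifiers, and searches them with the help of a *guide* that predicts the next positive label from those already found. For error-free group classifiers and at most $m/\log^4m$ predicted labels per example, we prove the following.

- After $m^{1+\varepsilon}\log m$ examples, the expected average number of calls is within a factor $O(1/\varepsilon)$ of the best tree in hindsight, of any shape and arity.
- For $\varepsilon=1$ the leading term is $\kappa=(\log_2 3)/3\approx0.528$ times the cost of that tree. This coefficient and that of the second-order term are optimal.
- On some distributions the BR-index makes $O(\log m)$ calls, while every tree needs $\Omega(\log^2m)$.

The main step is a structural theorem. When labels are revealed in a random order, every label tree can be replaced by a matrix of additive pairwise influences between labels. Such a matrix can be learned by a simple multiplicative update. We also show that the regret guarantee of BR-trees carries over to the BR-index.

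Several lines of work are related. Practical methods build trees by clustering, by label frequencies or by online insertion (Prabhu et al., 2018; Baharav et al., 2021; Jasinska-Kobus et al., 2020). For binary trees, the optimization problem also appears in database compaction (Ghosh et al., 2015). For one label per example, Busa-Fekete et al. (2019) relate the best tree cost to entropy through the factor $1/\kappa$. In that case, matching the best fixed tree online is the familiar goal of static optimality (Sleator & Tarjan, 1985). The difficulty here comes from dependence among several labels.

A call to a group classifier is a group test. Bounds in terms of entropy and the number of positives are known for independent priors (Li et al., 2014) and correlated priors (Nikpey et al., 2024). These works assume a known prior and allow arbitrary groups. We need a small family, because each group requires a trained classifier. Dagan et al. (2017) study small families of questions for finding a single item.

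Our search combines known devices: repeated search for the first positive (Hwang, 1972), weighted binary search (Gilbert & Moore, 1959), prefix and suffix interval families (Alon & Schieber, 1987), and questions about separate coordinates (Dagan et al., 2017). The guide is a discrete analogue of a self-exciting process (Hawkes, 1971). Its update adapts Soft-Bayes (Orseau et al., 2017) and is analyzed with the potential of Kivinen & Warmuth (1997).

Section 2 fixes the setting and Section 3 describes the competing trees. Section 4 presents the BR-index, Section 5 the learning of its guide, and Section 6 the lower bounds. Section 7 concludes. All proofs are in the appendix.

## 2. Problem statement

The labels are $[m]=\{1,\dots,m\}$. We write $\log$ for $\log_2$, $\log^+$ for its positive part, and $[\![\cdot]\!]$ for the indicator function. Constants in $O(\cdot)$ are absolute. We take $m\ge2^{16}$ to be a power of 2. Other cases can be padded with labels that are never positive.

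Examples $(\boldsymbol x,\boldsymbol y)$, with $\boldsymbol y\in\{0,1\}^m$, are drawn from a distribution $P$. The Hamming loss is

$$\ell_H(\boldsymbol y,\hat{\boldsymbol y})=\frac1m\sum_{j=1}^m[\![y_j\ne\hat y_j]\!].$$

The regret $\mathrm{reg}_H(\boldsymbol h,P)$ is the expected loss of a classifier $\boldsymbol h$ minus the least possible expected loss.

We are given an arbitrary trained BR model $h_1,\dots,h_m$. Its prediction is the set

$$Y(\boldsymbol x)=\{j:h_j(\boldsymbol x)=1\},$$

whose elements we call *positive*. A label set is *sparse* if it has at most $m/\log^4m$ elements.

A *group classifier* $h_A$, for $A\subseteq[m]$, predicts $[\![A\cap Y(\boldsymbol x)\ne\emptyset]\!]$. It is *exact* if it is always right. The task is to recover $Y(\boldsymbol x)$ with few calls. Each evaluation of a label classifier or a group classifier counts as one call.

## 3. Label Tree Classifiers

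A label tree $T$ is a rooted tree whose leaves are the labels. Each internal node $v$ has $\deg(v)\ge2$ children and holds the group classifier of its leaf set $L(v)$. We call $v$ positive if $L(v)$ meets $Y$.

Prediction calls the root and then all children of every node that answers 1. With exact classifiers, the number of calls is

$$c(T,Y)=1+\sum_{v\text{ internal and positive}}\deg(v). \tag{1}$$

When applied to true label sets, (1) is also the training cost studied by Busa-Fekete et al. (2019). We always have $c(T,Y)\ge\max(1,|Y|)$, and a complete binary tree gives $c(T,Y)\le1+2|Y|\log m$.

One could traverse the tree differently, by skipping calls whose answers can be inferred or by jumping to deep nodes. This gains at most a factor of two.

**Proposition 3.1.** *Suppose that a procedure calls only the exact node classifiers of $T$ and recovers every label set correctly. Then it makes at least $c(T,Y)/2$ calls on $Y$.*

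A constant ratio to (1) is therefore also a constant ratio to all such procedures.

## 4. BR-indexes

We draw one uniformly random order of the labels and rename them $1,\dots,m$ in that order. Let $q$ be the least power of 2 with $q\ge\log m$. We cut the order into $K=m/q^2$ consecutive *blocks* and write each block, row by row, as a $q\times q$ grid. A *dyadic interval* is a run of blocks numbered $i2^k+1,\dots,(i+1)2^k$.

The index contains two kinds of groups:

1. every prefix and every suffix, in whole blocks, of every dyadic interval;
2. in every block and for $1\le t<q$, the first $t$ rows, the last $t$ rows, the first $t$ columns and the last $t$ columns.

There are at most $2K\log K+4qK\le6m/\log m$ groups. As in BR-trees, $h_A$ is trained on the predictions of BR. An instance has target $[\![A\cap Y(\boldsymbol x)\ne\emptyset]\!]$ and weight $\max(1,|A\cap Y(\boldsymbol x)|)$. These problems need no further true labels and can be solved in parallel.

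Prediction finds the positive labels from left to right. For each set $F$ of labels found so far, a *guide* $\pi$ gives a distribution $\pi(\cdot\mid F)$ on $\{\max F+1,\dots,m+1\}$. Here $\max\emptyset=0$, and $m+1$ means that no positive label remains.

The subroutine $\mathrm{Find}(A_1,\dots,A_p)$ performs weighted binary search by calling the classifiers of the sets $A_1\cup\dots\cup A_t$ with $t<p$. With correct answers, it returns the first of $A_1,\dots,A_{p-1}$ that meets $Y$, or $A_p$ if there is none. It is specified in Appendix B. Unless stated otherwise, the weight of a piece is the sum of the weights of its elements.

**Algorithm 1** Prediction with a BR-index

```
input: label and group classifiers, a guide π, an instance x
output: a label set F
F = ∅, a = 0
while a < K do
  w(j) = π(j | F) + 1/(m+1) for all j after block a, including m+1
  D_1, ..., D_p = maximal dyadic intervals within blocks a+1, ..., K,
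                  from left to right
  D = Find(D_1, ..., D_p, {m+1})
  if D = {m+1} then return F
  a = number of the block returned by Find(blocks of D)
  ρ = Find(rows of block a)
  γ = Find(columns of block a), weighting a column by its cell in row ρ
  call the groups "rows after ρ" and "columns after γ"
       (an empty group answers 0 without a call)
  if both answer 0 then call h_j for the label j in cell (ρ, γ)
  else call h_j for every label j in block a
  add to F the called labels with h_j(x) = 1
end while
return F
```

For $Y=\{j_1<\dots<j_s\}$ and $j_{s+1}=m+1$, define the truncated code length

$$\mathrm{len}_\pi(Y)=\sum_{k=1}^{s+1}\min\Big\{\log\frac1{\pi(j_k\mid\{j_1,\dots,j_{k-1}\})},\ \log(m+1)\Big\}.$$

Let $\mathrm{calls}_\pi(Y)$ be the number of calls made with exact group classifiers.

**Theorem 4.1.** *With exact group classifiers, Algorithm 1 returns $Y$. For every sparse $Y$ and every guide, which may depend on the random order,*

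$$\mathbb E\,\mathrm{calls}_\pi(Y)\le\mathbb E\,\mathrm{len}_\pi(Y)+28|Y|+12,$$

*where the expectations are over the order.*

Even a poor guide thus costs only $\log m+O(1)$ calls per label. If the distribution of a sparse $Y$ is known, its conditional distributions form a guide that needs $H(Y)+O(\mathbb E|Y|+1)$ expected calls, where $H$ denotes entropy. Sparsity serves only to keep positive labels in different blocks. Taking $q=1$ removes this assumption and uses at most $2m\log m$ groups.

We now allow the group classifiers to err. Let $\mathcal A(\boldsymbol x)$ be the set of groups called on $\boldsymbol x$, and let $\mathrm{err}(\boldsymbol x)$ be the number of group calls answered wrongly. The weighted false negatives are

$$\mathrm{WFN}=\frac1m\,\mathbb E\sum_{A\in\mathcal A(\boldsymbol x)}|A\cap Y(\boldsymbol x)|\,[\![h_A(\boldsymbol x)=0]\!].$$

**Theorem 4.2.** *Let $\mathrm{BRI}$ be Algorithm 1 with any fixed order, guide and group classifiers. For every $P$,*

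$$\mathrm{reg}_H(\mathrm{BRI},P)\le\mathrm{reg}_H(\mathrm{BR},P)+\mathrm{WFN}.$$

*Its expected number of calls is at most*

$$\mathbb E\,\mathrm{calls}_\pi(Y(\boldsymbol x))+O(\log^2m)\,\mathbb E\big[(|Y(\boldsymbol x)|+1)\,\mathrm{err}(\boldsymbol x)\big].$$

The first bound is the counterpart of Theorem 5.1 of Jasinska & Dembczyński (2015). Each group target is a function of $\boldsymbol x$, so the error of its classifier equals its regret. Both additional terms vanish with these regrets, and hence the reduction is consistent.

## 5. Learning the guide

A *pairwise model* is a nonnegative matrix $\theta$ with rows $0,\dots,m$ and columns $1,\dots,m$. It is *normalized* if every row sums to at most 1. Given an order and a set $Y$, the *rate* of label $j$ is

$$\lambda_j(\theta,Y)=\theta_{0j}+\sum_{i\in Y,\ i\text{ before }j}\theta_{ij}.$$

The associated guide passes each label $j$ with probability $e^{-\lambda_j}$ and otherwise stops there. With $\lambda_l=\lambda_l(\theta,F)$, it is

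$$\pi(j\mid F)=(1-e^{-\lambda_j})\exp\Big(-\sum_{\max F<l<j}\lambda_l\Big),\qquad \max F<j\le m. \tag{2}$$

The remaining probability goes to $m+1$.

For $c\ge s>0$ put

$$B(c,s)=\kappa c+s\log\frac cs+2s\log\Big(1+\log\frac cs\Big),\qquad\kappa=\frac{\log3}3,$$

and let $B(c,0)=\kappa c$. The last two terms form the perspective of a concave function, so $B$ is jointly concave. Moreover, $B(c,s)=O(c)$.

**Theorem 5.1.** *For every label tree $T$ there is a normalized pairwise model $\theta^T$, independent of the order, such that every label set $Y$ satisfies*

$$\mathbb E\sum_{j\in Y}\log^+\frac1{\lambda_j(\theta^T,Y)}\le B\big(c(T,Y),|Y|\big)+O(|Y|),$$

*where the expectation is over a uniformly random order.*

The model describes a new label by starting from an earlier one, climbing $u$ edges of $T$, and descending at random. Together, the descents traverse each positive edge once, which gives the term $\kappa c$. A climb costs about $\log u$ bits. In a bad order the climbs can cost $\Theta(|Y|\log|Y|)$ bits even when $c(T,Y)=O(|Y|)$. We show that in a random order long climbs are rare, whatever the shape of the tree.

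The matrix $\theta^T$ is used only in the analysis. Algorithm 2 competes with all normalized matrices at once.

**Algorithm 2** Learning the guide

```
input: ε in (0,1] and instances x_1, ..., x_n
η = m^(-ε);  θ_ij = 1/m for all 0 ≤ i < j ≤ m
for t = 1, ..., n do
  obtain Y_t = Y(x_t) by Algorithm 1 with the guide (2)
       (or directly from BR, when training off-line)
  λ_j = λ_j(θ, Y_t) for all j
  for all j and all i in {0} ∪ Y_t with i < j do
    θ_ij = θ_ij · (1 + η·[j ∈ Y_t]/λ_j) / (1 + η)
  end for
end for
```

Neither algorithm has to visit all labels. For an example with $s$ positive labels, the work outside the classifier calls is $O((s+1)^2\log^3m)$ real operations. The guide needs memory proportional to $m$ plus the number of label pairs seen together (Appendix C.4).

The following is our main result.

**Theorem 5.2.** *Let the group classifiers be exact, and let $Y_1,\dots,Y_n$ be sparse sets fixed before the order is drawn. For any label trees $T_1,\dots,T_r$ put*

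$$\bar c=\frac1n\sum_{t=1}^n\min_l c(T_l,Y_t),\qquad\bar s=\frac1n\sum_{t=1}^n|Y_t|.$$

*The expected average number of calls made by Algorithm 2 is at most*

$$\frac1\varepsilon\Big(B(\bar c,\bar s)+\bar s\log r+O(\bar s+1)\Big)+O\Big(\frac{m^{1+\varepsilon}\log m}{n}\Big). \tag{3}$$

**Corollary 5.3.** *Let $Y,Y_1,\dots,Y_n$ be independent, identically distributed sparse sets. Freeze the guide just before a uniformly random round of Algorithm 2. With exact group classifiers, the expected number of calls on $Y$ is at most (3), with $\bar c=\mathbb E\min_lc(T_l,Y)$ and $\bar s=\mathbb E|Y|$.*

Take $r=1$ and the best tree. For $n\ge m^{1+\varepsilon}\log m$, the bound is $O(\bar c/\varepsilon)$. For $\varepsilon=1$ and such $n$, it is $(\kappa+o(1))\bar c$ as $\bar c/(\bar s+1)\to\infty$, so in this regime the BR-index makes fewer calls than every tree.

For $r>1$, the competitor may pick the cheapest of $r$ trees separately for each example. Matching this competitor adds only $(\log r)/\varepsilon$ calls per label.

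## 6. Lower bounds

The first bound applies to any procedure that receives one bit per call. Its questions may be arbitrary, and it may know the distribution.

**Theorem 6.1.** *Fix $s\ge2$. For all large $m$ there is a distribution on sets of $s$ labels with the following properties. The value $c^*=\min_T\mathbb E\,c(T,Y)$ tends to infinity with $m$. Every procedure that always recovers $Y$ from binary answers makes, in expectation, at least*

$$\kappa c^*+(s-1)\log\frac{c^*}s-O(s\log s)$$

*calls.*

Since $s$ is arbitrary, neither the coefficient $\kappa$ of $c$ nor the coefficient 1 of $s\log(c/s)$ in $B$ can be replaced by a smaller constant.

The second bound shows that trees themselves can be far from optimal.

**Theorem 6.2.** *For all large $m$ there is a distribution on sets of $\Theta(\log m)$ labels such that every label tree has $\mathbb E\,c(T,Y)=\Omega(\log^2m)$. On the same distribution, the BR-index of Corollary 5.3, with exact classifiers, $\varepsilon=1$ and $n\ge m^2$, makes $O(\log m)$ expected calls.*

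By Proposition 3.1, changing the traversal of the tree does not close this gap. Its order is also the largest possible for a method that calls every label it returns, because a complete binary tree costs $O(1+|Y|\log m)$.

## 7. Conclusions

For sparse predictions and exact group classifiers, a data-independent index with a learned guide competes with every label tree, and its two leading coefficients are optimal. The index also retains the consistency of BR-trees.

The method does not output a tree, so it does not improve the approximation ratio for tree construction itself. Our results also do not compare how hard the group classifiers are to learn. Random groups may be harder than well-chosen clusters, and Theorem 4.2 only bounds the effect of the resulting errors. We have not optimized the lower-order constants or run experiments. It remains open whether an efficient learner can reach the coefficient $\kappa$ from a nearly linear number of examples.

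## Appendix

### A. Proof of Proposition 3.1

For $Y=\emptyset$, at least one call is needed and $c(T,Y)=1$. Otherwise let $s=|Y|$, and let $\nu$ be the number of nonpositive children of positive nodes.

For each such child, some node of its subtree must be called. If not, adding a label from that subtree to $Y$ would change no answer. For each $j\in Y$, some node whose only positive label is $j$ must be called. If not, removing $j$ would change no answer. These $\nu+s$ calls are distinct.

The cost $c(T,Y)$ equals $\nu$ plus the number of positive nodes. Of the positive nodes, $s$ are leaves and at most $s-1$ have several positive children. Each remaining one has a nonpositive child, so there are at most $\nu$ of them. Hence $c(T,Y)\le2\nu+2s$. ∎

### B. Proofs for Section 4

**The subroutine Find** (Gilbert & Moore, 1959). Let the pieces have weights $w_1,\dots,w_p>0$ with sum $W$. Give piece $t$ the mark

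$$\big(w_1+\dots+w_{t-1}+w_t/2\big)/W.$$

Start with $[0,1)$ and halve the current interval until it contains one mark. If only one half contains marks, keep that half. Otherwise let $t$ be the last piece marked in the left half, call $A_1\cup\dots\cup A_t$, and keep the left half exactly when the answer is 1.

With correct answers this returns the piece described in Section 4. With arbitrary answers, two facts hold for the returned piece $t$.

- **(F1)** At most $\log(W/w_t)+2$ calls are made. Every other mark is farther than $w_t/(2W)$ from mark $t$, so $\lceil\log(2W/w_t)\rceil$ halvings suffice.
- **(F2)** If $t>1$, then $A_1\cup\dots\cup A_{t-1}$ was called and answered 0. Only this call can separate marks $t-1$ and $t$.

All groups requested by Algorithm 1 belong to the index. This is immediate except in the first use of Find. If $a=0$, the only group there consists of all blocks. If $a>0$, each $D_t$ is the right half of a dyadic interval whose left half contains block $a$. So $D_1\cup\dots\cup D_t$ is a suffix of that interval.

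By (F2) and the two checks that follow the column search, the following holds for arbitrary answers:

$$\text{every label is called itself or lies in a called group that answered 0.} \tag{4}$$

We call one iteration of the while loop a *phase*.

**Proof of Theorem 4.1.** Correctness follows from (4).

Consider a phase, and let $j$ be the next element of $Y\cup\{m+1\}$. The current set $F$ consists of the elements of $Y$ before $j$. So $\log(1/w(j))$ is at most the term of $\mathrm{len}_\pi(Y)$ that belongs to $j$. Different phases correspond to different terms, and all terms are nonnegative. The total weight in a phase is at most 2.

There are three cases.

- If $j=m+1$, the phase makes at most $\log(1/w(j))+3$ calls by (F1).
- If $j$ is the only positive label of its block, the four searches return its dyadic interval, block, row and column. Their bounds (F1) telescope to at most $\log(2/w(j))+8$. At most three more calls follow.
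- If the block has several positive labels, the first two searches make at most $\log(2/w(j))+4$ calls. The rest of the phase makes at most $2(q-1)+2+q^2\le2q^2$.

Let $s=|Y|$, and let $X$ count the blocks with several positive labels. We obtain

$$\mathrm{calls}_\pi(Y)\le\mathrm{len}_\pi(Y)+12(s+1)+2q^2X.$$

Two given labels share a block with probability at most $q^2/m$. Hence $\mathbb E[2q^2X]\le s^2q^4/m\le16s$, by sparsity and $q<2\log m$. ∎

**Proof of Theorem 4.2.** The output $F$ is a subset of $Y=Y(\boldsymbol x)$. Its Hamming loss therefore exceeds that of BR by at most $|Y\setminus F|/m$. By (4),

$$|Y\setminus F|\le\sum_{A\in\mathcal A(\boldsymbol x)}|A\cap Y|\,[\![h_A(\boldsymbol x)=0]\!].$$

Taking expectations proves the regret bound.

If $\mathrm{err}(\boldsymbol x)=0$, the run coincides with the exact run. In any run, all weights are at least $1/(m+1)$, so a phase makes $O(\log m)+2q^2=O(\log^2m)$ calls. At most $|Y|$ phases select a block that meets $Y$. A phase that selects any other block contains a wrong answer, and at most one phase selects no block. When $\mathrm{err}(\boldsymbol x)\ge1$, the number of phases is thus at most

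$$|Y|+1+\mathrm{err}(\boldsymbol x)\le2(|Y|+1)\,\mathrm{err}(\boldsymbol x).$$

The bound on calls follows. ∎

### C. Proofs for Section 5

#### C.1. Two lemmas on trees

**Lemma C.1.** *For every label tree $T$ there is a label tree $T'$ with degrees at most 5 such that $c(T',Y)\le c(T,Y)+8|Y|$ for all $Y$.*

*Proof.* Replace each node of degree $d\ge6$ by a binary tree of depth $\delta=\lceil\log d\rceil$ over its $d$ children. Suppose that $k\ge1$ of these children are positive. The original node contributes $d$ to (1). Its replacement contributes twice its number of positive internal nodes.

If $k=1$, this is at most $2\delta\le d$.

Let $k\ge2$. Fewer than $2^{\delta-2}<d/2$ nodes have depth at most $\delta-3$. Each of the depths $\delta-2$ and $\delta-1$ has at most $k$ positive nodes. The contribution is therefore at most $d+4k\le d+8(k-1)$.

For nonempty $Y$, the numbers $k-1$ sum to $|Y|-1$ over all positive internal nodes of $T$. For empty $Y$, both costs are 1. ∎

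Now fix a tree and a set $Y$ of $s\ge1$ labels. Let $S$ be the subtree formed by the positive nodes, and let $N\ge s$ be its number of nodes.

Order $Y$ uniformly at random. For each $j\in Y$ other than the first, let $b(j)$ be the lowest ancestor of $j$ that has an earlier label of $Y$ below it. Let $u(j)\ge1$ be the distance from $b(j)$ down to the nearest such label. For the first label put $u(j)=1$.

**Lemma C.2.** $\displaystyle\mathbb E\sum_{j\in Y}\log u(j)\le s\log(N/s)+13s.$

*Proof.* We first show that, for every integer $R\ge1$,

$$\mathbb E\,|\{j\in Y:u(j)\ge2R\}|\le3\sqrt{Ns/R}. \tag{5}$$

The set is empty if $N\le R$, so assume $N>R$.

*Segments.* Call a node of $S$ *large* if its subtree in $S$ has more than $R$ nodes. The root is large, the leaves are not, and ancestors of large nodes are large. Large nodes with no large child have disjoint subtrees, so there are at most $N/R$ of them.

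Link every other large node to one of its large children. This partitions the large nodes into at most $N/R$ downward paths. Cut each path into as few *segments* of at most $R$ consecutive nodes as possible. There are at most $N/R+N/R$ segments.

Attach each $j\in Y$ to its lowest large ancestor $\alpha(j)$, and to the segment containing that node. The child of $\alpha(j)$ towards $j$ is not large. Hence $j$ is at distance at most $R$ from $\alpha(j)$.

*Short climbs.* Suppose that an earlier label $i$ is attached to the same segment as $j$, with $\alpha(i)$ equal to or below $\alpha(j)$. Then $i$ lies below $\alpha(j)$, at distance at most $(R-1)+R$. In particular, $b(j)$ equals $\alpha(j)$ or lies below it. In the first case $u(j)\le2R-1$. In the second case $b(j)$ is not large, so $u(j)<R$.

*Counting the exceptions.* List the $s_g$ labels attached to segment $g$ by decreasing depth of $\alpha(\cdot)$, with ties broken in a fixed way. This list does not depend on the random order. By the previous step, its $k$-th label can have $u(j)\ge2R$ only if it comes earliest among the first $k$ labels of the list. That has probability $1/k$.

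By the Cauchy–Schwarz inequality, the expectation in (5) is at most

$$\sum_g\sum_{k=1}^{s_g}\frac1k\le2\sum_g\sqrt{s_g}\le2\sqrt{\frac{2N}R\,s}.$$

This proves (5).

*Summing over scales.* Put $R_0=\lceil N/s\rceil\le2N/s$. Every $u\ge1$ satisfies

$$\log u\le\log(2R_0)+\sum_{t\ge0}[\![u\ge2\cdot2^tR_0]\!].$$

Sum over $Y$ and apply (5) with $R=2^tR_0$. The expectation is at most

$$s\log(N/s)+2s+3s\sum_{t\ge0}2^{-t/2}\le s\log(N/s)+13s.\qquad∎$$

#### C.2. Proof of Theorem 5.1

We work in the tree $T'$ of Lemma C.1. Let $p(v,j)$ be the probability that a walk from $v$, moving to a uniformly random child at each step, ends in label $j$. Let $i^{(u)}$ be the ancestor $u$ edges above leaf $i$.

As in the integer codes of Elias (1975), put

$$\omega(u)=\frac1{2u(1+\log u)^2}.$$

Grouping the integers into ranges $2^t\le u<2^{t+1}$ gives $\sum_{u\ge1}\omega(u)\le\frac12\sum_{t\ge0}(1+t)^{-2}<1$. Define

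$$\theta^T_{0j}=p(\mathrm{root},j),\qquad\theta^T_{ij}=\sum_{u=1}^{\mathrm{depth}(i)}\omega(u)\,p(i^{(u)},j).$$

This model is normalized and does not depend on the order.

The claim is trivial for $Y=\emptyset$. Otherwise write $s=|Y|$ and $c=c(T,Y)$. The first label $j$ of $Y$ has rate $p(\mathrm{root},j)$. For any other $j\in Y$, the nearest earlier label below $b(j)$ gives

$$\lambda_j(\theta^T,Y)\ge\omega(u(j))\,p(b(j),j).$$

These lower bounds are at most 1, so their negative logarithms bound $\log^+(1/\lambda_j)$ from above.

*Descents.* For a label $j$ other than the first,

$$\log\frac1{p(b(j),j)}=\log\deg(b(j))+\sum_{v\text{ strictly between }b(j)\text{ and }j}\log\deg(v).$$

The first term is at most $\log5$. For every node $v$ in the sum, $j$ is the earliest label of $Y$ below $v$. For the first label of $Y$, the corresponding sum runs over all its proper ancestors. Thus every positive internal node occurs in exactly one of these sums.

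Every positive integer $d$ satisfies $\log d\le\kappa d$. The descents therefore contribute at most

$$\kappa\,c(T',Y)+s\log5\le\kappa c+O(s).$$

*Climbs.* The number of positive nodes of $T'$ is $N\le c(T',Y)\le9c$. By Lemma C.2, the mean of $\log u(j)$, over the order and a uniform $j\in Y$, is at most $\log(c/s)+17$. The expression

$$\log\frac1{\omega(u)}=1+\log u+2\log(1+\log u)$$

is a nonnegative, increasing and concave function of $\log u$. By Jensen's inequality, the expected contribution of the climbs is at most

$$s\log\frac cs+2s\log\Big(1+\log\frac cs\Big)+O(s).$$

Adding the two contributions completes the proof. ∎

#### C.3. Proofs of Theorem 5.2 and Corollary 5.3

Let $\pi_t$ be the guide used in round $t$, and let $s_t=|Y_t|$.

**Lemma C.3.** *For every order, every sequence of label sets and every normalized $\theta^*$,*

$$\sum_t\mathrm{len}_{\pi_t}(Y_t)\le\frac1\varepsilon\sum_t\sum_{j\in Y_t}\log^+\frac1{\lambda_j(\theta^*,Y_t)}+O\Big(\sum_t(s_t+1)\Big)+O(m^{1+\varepsilon}\log m).$$

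*Proof.* In round $t$, write $\lambda_{tj}>0$ for the learner's rates before the update. Put $\Lambda_t=\sum_{j=1}^m\lambda_{tj}$ and $\lambda^*_{tj}=\lambda_j(\theta^*,Y_t)$. Normalization gives $\sum_j\lambda^*_{tj}\le s_t+1$.

In (2) we have $1-e^{-\lambda}\ge\lambda/(1+\lambda)$. Also, each label outside $Y_t$ is passed exactly once, with rate $\lambda_{tj}$. Hence

$$\mathrm{len}_{\pi_t}(Y_t)\le\sum_{j\in Y_t}\min\Big\{\log\Big(1+\frac1{\lambda_{tj}}\Big),\log(m+1)\Big\}+\Lambda_t\log e. \tag{6}$$

We bound three parts of the right side, summed over $t$.

*The total rates.* The mass $M=\sum_{i<j}\theta_{ij}$ starts at $(m+1)/2\le m$ and remains positive. In round $t$ it changes by

$$\Delta M=\sum_j\Big(\frac{\lambda_{tj}+\eta[\![j\in Y_t]\!]}{1+\eta}-\lambda_{tj}\Big)=\frac\eta{1+\eta}(s_t-\Lambda_t).$$

Therefore $\sum_t\Lambda_t\le\sum_ts_t+2m/\eta$.

*Positive labels with $\lambda^*_{tj}<\eta$.* Since $\eta=m^{-\varepsilon}$, the term of such a label in (6) is at most

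$$\log(m+1)\le1+\frac1\varepsilon\log^+\frac1{\lambda^*_{tj}}.$$

*Positive labels with $\lambda^*_{tj}\ge\eta$.* Consider the potential

$$\Phi=\sum_{i<j}\Big(\theta^*_{ij}\ln\frac{\theta^*_{ij}}{\theta_{ij}}-\theta^*_{ij}+\theta_{ij}\Big),$$

with $0\ln0=0$. Each summand is nonnegative. Initially $\Phi\le m\ln m+m$, because only rows $0,\dots,m-1$ occur and $\theta^*$ is normalized. In round $t$,

$$
\begin{aligned}
\Delta\Phi&=\Delta M+\ln(1+\eta)\sum_j\lambda^*_{tj}-\sum_{j\in Y_t}\lambda^*_{tj}\ln\Big(1+\frac\eta{\lambda_{tj}}\Big)\\
&\le\eta(2s_t+1)-\sum_{j\in Y_t}\lambda^*_{tj}\ln\Big(1+\frac\eta{\lambda_{tj}}\Big).
\end{aligned}
$$

Suppose $\lambda^*\ge\eta$, and put $\mu=\min(1,\lambda^*)\in[\eta,1]$. Bernoulli's inequality gives

$$(1+\eta/\lambda)^{\mu/\eta}\ge1+\mu/\lambda\ge\mu(1+1/\lambda).$$

Consequently,

$$\lambda^*\ln\Big(1+\frac\eta\lambda\Big)\ge\eta\Big[\ln\Big(1+\frac1\lambda\Big)-\ln^+\frac1{\lambda^*}\Big].$$

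Substitute this into the bound on $\Delta\Phi$, discarding the nonnegative summands with $\lambda^*_{tj}<\eta$. Summing over $t$ and using $\Phi\ge0$ yields

$$\sum_t\ \sum_{j\in Y_t:\ \lambda^*_{tj}\ge\eta}\Big[\ln\Big(1+\frac1{\lambda_{tj}}\Big)-\ln^+\frac1{\lambda^*_{tj}}\Big]\le\sum_t(2s_t+1)+\frac{m\ln m+m}\eta.$$

The three bounds, together with (6) and $1/\varepsilon\ge1$, prove the lemma. ∎

**Proof of Theorem 5.2.** The model $\theta^*=\frac1r\sum_l\theta^{T_l}$ is normalized. For every $l$ it satisfies $\lambda_j(\theta^*,Y)\ge\lambda_j(\theta^{T_l},Y)/r$.

Let $c_t=\min_lc(T_l,Y_t)$. The minimizing tree does not depend on the order, so Theorem 5.1 gives

$$\mathbb E\sum_{j\in Y_t}\log^+\frac1{\lambda_j(\theta^*,Y_t)}\le B(c_t,s_t)+s_t\log r+O(s_t).$$

Take expectations in Lemma C.3 and apply Theorem 4.1 in each round. Finally, divide by $n$ and use $\frac1n\sum_tB(c_t,s_t)\le B(\bar c,\bar s)$. ∎

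**Proof of Corollary 5.3.** The set $Y_t$ is independent of the order and of $\pi_t$. The expected cost of $\pi_t$ on a fresh set therefore equals its expected cost in round $t$. Apply Theorem 5.2 conditionally on the sample, take expectations, and use the concavity of $B$ once more. ∎

#### C.4. Work outside the classifier calls

We count arithmetic, comparisons and exponentials as unit operations. Store each row of $\theta$ as a scalar multiple of a constant vector plus a sparse correction. Keep the correction in a balanced search tree with partial sums.

The division by $1+\eta$ affects all stored columns $j>i$ of a row, so it changes only the scalar. An update changes $s+1$ scalars and $O((s+1)^2)$ entries, and it needs only the rates of the positive labels. Outside row 0, corrections occur only at pairs of labels seen together.

In Algorithm 1, all required weights are weights of intervals of positions. By (2), each is obtained from partial sums of at most $s+1$ rows in $O((s+1)\log m)$ operations. Each use of Find makes $O(\log m)$ halvings, and each halving locates its split with $O(\log m)$ weight evaluations. An exact run has at most $s+1$ phases, which gives $O((s+1)^2\log^3m)$ operations.

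### D. Proofs for Section 6

**Proof of Theorem 6.1.** Let $k=\lfloor\log_3m\rfloor$, and take $m$ large enough that $k\ge s$. The root of $T$ has two children. One is a complete ternary tree of depth $k$, and the other holds the remaining labels.

Generate $Y$ inside the ternary tree as follows. Choose a uniform *main leaf* and an independent uniform set $J$ of $s-1$ depths from $\{0,\dots,k-1\}$. For each $d\in J$, leave the path to the main leaf at its node of depth $d$. Move to one of the two other children uniformly, and choose a uniform leaf below it. These leaves and the main leaf form $Y$.

The ternary tree has $I=k+\sum_{d\in J}(k-d-1)$ positive internal nodes, and $c(T,Y)=3+3I$. The random choices have entropy

$$\mathbb E[I]\log3+\log\binom k{s-1}+s-1.$$

They are determined by $Y$ and the identity of its main leaf. Hence

$$H(Y)\ge\kappa\big(\mathbb E\,c(T,Y)-3\big)+(s-1)\log\frac k{s-1}-\log s.$$

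We have $c^*\le\mathbb E\,c(T,Y)\le6sk$, and so

$$H(Y)\ge\kappa c^*+(s-1)\log(c^*/s)-O(s\log s).$$

Once the internal randomness of a procedure is fixed, its answers form a prefix code for $Y$. The expected length of such a code is at least $H(Y)$ (Cover & Thomas, 1991). This proves the bound on calls. Applied to trees, it also gives $c^*\ge H(Y)\ge k\log3-\log s\to\infty$. ∎

**Proof of Theorem 6.2.** Put $s=q$ and $R=\lfloor m^{1/4}\rfloor$.

*The distribution.* We use two partitions of $[m]$ into *parts* of size $s$, with the following property. For every $1\le a\le R$, the union of any $a$ parts of the first partition and the union of any $a$ parts of the second share fewer than $4a$ labels.

To obtain them, fix the first partition and draw the second uniformly. For a given $a$, the probability of a violation is at most

$$m^{2a}\binom{as}{4a}\Big(\frac{as}m\Big)^{4a}\le\Big(\frac{a^4s^8}{m^2}\Big)^a\le\Big(\frac{s^8}m\Big)^a.$$

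For large $m$ these probabilities sum to less than 1, so suitable partitions exist. Let $Y$ be uniform over their $2m/s$ parts. These sets are sparse for large $m$.

*Every tree is expensive.* By the property above, a set $A$ with $|A|\le R$ meets at least $|A|/4$ parts. Passing to a subset, every set $A$ meets at least $\min(|A|,R)/4$ parts. Hence

$$\mathbb E\,c(T,Y)\ge\frac s{8m}\sum_{v\text{ internal}}\deg(v)\min(|L(v)|,R). \tag{7}$$

Consider the maximal subtrees with at most $R$ leaves. Their leaf counts $n_1,n_2,\dots$ sum to $m$. Each hangs from a node with more than $R$ leaves, and so accounts for $R$ in that node's term of the sum in (7).

Let $p_j$ be the probability that a uniform descent from the root of the $i$-th subtree ends in its leaf $j$. Since $d\ge\log d$, the nodes inside this subtree contribute

$$\sum_v\deg(v)|L(v)|\ge\sum_j\log\frac1{p_j}\ge n_i\log n_i.$$

The last step is Jensen's inequality, with $\sum_jp_j=1$. Also, $R+n_i\log n_i\ge n_i\log R$. The sum in (7) is therefore at least $m\log R$, and

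$$\mathbb E\,c(T,Y)\ge\frac s8\log R=\Omega(\log^2m).$$

*The BR-index is cheap.* For $l=1,2$, let $T_l$ be a complete binary tree over the parts of the $l$-th partition, with the labels of each part attached as its children. Every possible $Y$ satisfies

$$\min_lc(T_l,Y)\le1+2\log m+s=O(\log m).$$

Corollary 5.3 with $r=2$, $\varepsilon=1$ and $n\ge m^2$ gives $O(\log m)$ expected calls. ∎
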